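# A Necessary and Sufficient Condition for the Monte Carlo Rate of Branching Particle Filters with Hilbert–Schmidt Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crisan, Del Moral and Lyons proved that a branching and interacting particle system approximates the discrete filter at rate $N^{-1/2}$, provided that the branching is unbiased, its variance is controlled on every configuration, and the interaction is Lipschitz. We replace these assumptions by a necessary and sufficient condition. We work on a fixed time horizon, with algorithms that ignore the labels of the particles, and with signal transitions that are Hilbert–Schmidt and strictly contract centred functions. In this setting an arbitrary algorithm has the Monte Carlo rate in probability, for its empirical measures and its mutation kernels, if and only if it has this rate when every step is fed an independent sample from the exact predictor. No unbiasedness or continuity is required. The hypothesis on the transitions is also necessary for this criterion to be valid. Under a uniform $\chi^2$ bound, Gaussian deviation estimates on independent samples imply the same estimates for the algorithm, and under strong mixing the converse holds too.

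**AMS Subject Classification (2020):** 93E11, 60G57, 65C35

**Keywords:** Filtering, Particle Systems, Branching Algorithms, Contiguity, Permanents

## 1 Introduction

In discrete time filtering one computes the conditional law of a hidden signal from noisy observations. Once the observations are fixed, the predictor $\eta_n$ and the filter $\widehat\eta_n$ are probability measures on a Polish space $E$ which satisfy

$$\widehat\eta_n=\Psi_n(\eta_n),\qquad \eta_{n+1}=\widehat\eta_nK_{n+1,\widehat\eta_n},\qquad \Psi_n(\eta)f=\frac{\eta(g_nf)}{\eta(g_n)}. \tag{1}$$

Here $g_n$ is bounded, positive and measurable, and the $K_{n,\mu}$ are Markov kernels. We abbreviate $K_{n+1}=K_{n+1,\widehat\eta_n}$.

Crisan, Del Moral and Lyons [6] approximate (1) by a branching and interacting particle system (BIPS) started with $N$ particles. At time $n$, each of the $N_n$ particles $\xi_n^i$ receives a weight $W_n^i=g_n(\xi_n^i)/\sum_jg_n(\xi_n^j)$ and leaves $M_n^i$ offspring, which then move. Their Theorem 3.2 bounds the mean square error by $c_n\|f\|_\infty^2/N$ under three assumptions:

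- **(B1)** Given the past, $M_n^i$ has mean $N_nW_n^i$.
- **(B2)** Given the past, $\sum_iM_n^if(\xi_n^i)$ has variance at most $CN_n\|f\|_\infty^2$.
- **(L)** The kernel $K_{n,\mu}$ is Lipschitz with respect to finitely many integrals of $\mu$.

Their Theorem 3.4 adds a fourth moment bound for Bernoulli branching.

Later work has enlarged the class of admissible algorithms. General resampling schemes are treated in [7, 11]. Interactions with a first order expansion are treated in [2, 10], and quantiles in multilevel splitting in [4]. Crisan [5] characterizes convergence by the vanishing of the local errors. Del Moral and Gerber [8] bound the global error uniformly in time by the largest local error, up to a logarithm. In these last two results the local errors are those made on the dependent particles produced by the algorithm itself, and they still have to be estimated.

We show that it suffices to estimate them on *independent* particles. Associate with any BIPS a *reference system*, in which each mutation is replaced by a fresh independent sample from $\eta_{n+1}$. For a fixed horizon and for algorithms that ignore labels, we prove the following.

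1. Suppose that each $K_{n+1}$, acting on centred square integrable functions, is Hilbert–Schmidt with norm less than one. Then the BIPS has the Monte Carlo rate in probability, for its empirical measures and its mutation kernels, if and only if the reference system has it. The two systems are then mutually contiguous (Theorem 3.5).
2. Under a uniform $\chi^2$ bound on $K_{n+1}$, Gaussian deviation estimates pass from the reference system to the BIPS. This gives the conclusions of Theorems 3.2 and 3.4 of [6] without (B1), (B2) or (L). Under strong mixing the estimates pass in both directions (Theorem 3.7).
3. If the hypothesis in 1 fails at some time, then the criterion is false for some branching mechanism (Theorem 3.9).

These results do not contain those of [6] for kernels without densities or for mechanisms that use labels, and they give no estimate uniform in time.

For multinomial branching, the law of the particles was compared with a product measure by Del Moral and Guionnet [9]. In that case the particles are conditionally independent and identically distributed. For a general mechanism they form a *permutation mixture*. Han and Niles-Weed [12] bounded the $\chi^2$ divergence of such a mixture from its independent counterpart, which gives contiguity in one direction. We build on their method, and we need both directions. Our hypothesis on the kernels is the one found in the broken sample problem by Bai and Hsing [1] and shown to be sharp there by Jiao, Wu and Xu [14].

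Section 2 describes the two systems and tests several branching corrections on independent samples. Section 3 contains the convergence theorems. Section 4 applies them to filtering models.

## 2 Particle Systems with Arbitrary Branching

### 2.1 Description of the model

A *configuration* is a finite point measure $x=\sum_{i=1}^M\delta_{x^i}$ on $E$, so the particles carry no labels. We write $|x|=M$, $x(f)=\sum_if(x^i)$ and, if $M\ge1$, $m(x)=x/M$. The histories of the system are

$$\omega_n=(\xi_0,\widehat\xi_0,\dots,\widehat\xi_{n-1},\xi_n),\qquad\widehat\omega_n=(\omega_n,\widehat\xi_n).$$

The BIPS evolves as follows.

- **Initial system.** $\xi_0$ consists of $N$ independent points with law $\eta_0$.
- **Branching correction.** $\widehat\xi_n$ is drawn from an arbitrary Markov kernel $B_n^N(\omega_n,\cdot)$ with values in configurations.
- **Mutation.** The points of $\widehat\xi_n$ move independently according to a kernel $K_{n+1}^N$, and form $\xi_{n+1}$. This kernel is an arbitrary measurable function of $\widehat\omega_n$.

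The choice in [6] is $K^N_{n+1}=K_{n+1,m(\widehat\xi_n)}$. A mechanism that needs an ordering of the particles is allowed if the ordering is computed from the history or drawn at random. We put $N_n=|\xi_n|$, $\eta_n^N=\xi_n/N$ and $\widehat\eta_n^N=\widehat\xi_n/N$, and denote the law of the BIPS by $P^N$.

The **reference system**, with law $Q^N$, has the same initial system and the same branching kernels. Given $\widehat\omega_n$, its configuration $\xi_{n+1}$ consists of $|\widehat\xi_n|$ independent points with law $\eta_{n+1}$.

We call a sequence $X_N$ *tight* if $\lim_{A\to\infty}\limsup_N\Pr(|X_N|>A)=0$. Equivalently, $\Pr(|X_N|>A_N)\to0$ whenever $A_N\to\infty$. A family of nonnegative variables has *exponential tails* if $\Pr(X>t)\le ce^{-\alpha t}$ for all $t\geq 0$, with the same $c,\alpha>0$ for all its members.

**Definition.** Random configurations $x_N$ are *$\mu$-accurate* if

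- **(A1)** $x_N(f)/N\to\mu f$ in probability for every measurable $f:E\to[0,\infty]$ with $\mu f<\infty$;
- **(A2)** $\sqrt N\,(x_N(f)/N-\mu f)$ is tight for every measurable $f:E\to\mathbb R$ with $\mu(f^2)<\infty$.

They are *$\mu$-concentrated* if the variables

$$X_f=N\,(x_N(f)/N-\mu f)^2,\qquad N\ge1,\quad\|f\|_\infty\le1, \tag{2}$$

have exponential tails. Independent samples of size $N$ from $\mu$ have both properties.

Let $R(\alpha|\beta)=\log(1+\chi^2(\alpha|\beta))$. This quantity is additive over product measures, and the Cauchy–Schwarz inequality gives

$$\alpha(A)\le e^{R(\alpha|\beta)/2}\beta(A)^{1/2}\quad\text{when }R(\alpha|\beta)<\infty. \tag{3}$$

We measure the error in the mutation kernel by

$$D_n=\int\Big[R\big(K^N_{n+1}(s,\cdot)\,|\,K_{n+1}(s,\cdot)\big)+R\big(K_{n+1}(s,\cdot)\,|\,K^N_{n+1}(s,\cdot)\big)\Big]\,\widehat\xi_n(ds).$$

The integrand behaves like a squared distance. For example, it equals $2|a-a'|^2$ for the laws $\mathcal N(a,I)$ and $\mathcal N(a',I)$. Tightness of $D_n$ is therefore the Monte Carlo rate for the kernel. If $K^N_{n+1}=K_{n+1}$, as in ordinary filtering, then $D_n=0$.

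### 2.2 Branching corrections

In this subsection $B_n^N(\omega_n,\cdot)=B_n(\xi_n,\cdot)$. We say that $B_n$ *passes the test* if it turns independent samples of size $N$ from $\eta_n$ into $\widehat\eta_n$-accurate configurations.

**Proposition 2.1** *If $B_0,\dots,B_T$ pass the test, then $\widehat\xi_n$ is $\widehat\eta_n$-accurate under $Q^N$ for $n\le T$. The converse holds if the mechanisms preserve the number of particles.*

**Proof:** Suppose that $(N_n-N)/\sqrt N$ is tight, which is trivial for $n=0$. Given $N_n$, the configuration $\xi_n$ is an independent sample, and $N_n\to\infty$ in probability. Conditioning on $N_n$ gives (A1) and (A2) for $\widehat\xi_n$ with $N_n$ in place of $N$, and hence with $N$. Taking $f=1$ continues the induction. If sizes are preserved, then $\xi_n$ is a sample of size exactly $N$, which gives the converse. ∎

#### 2.2.1 Unbiased branching numbers

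**Proposition 2.2** *A mechanism passes the test if it satisfies (B1) and, for all $f$,*

$$\operatorname{Var}\big(\widehat\xi_n(f)\,|\,\xi_n\big)\le CN_n\,\Psi_n(m(\xi_n))(f^2). \tag{4}$$

*This covers the Bernoulli, Poisson, binomial and multinomial mechanisms of [6]. If Bernoulli or multinomial branching is used at all times, then $\widehat\xi_n$ is also $\widehat\eta_n$-concentrated under $Q^N$.*

**Proof:** Write $m=m(\xi_n)$ and $\bar f=f-\widehat\eta_nf$, and first let $\xi_n$ be a sample of size $N$. If $\widehat\eta_n(f^2)<\infty$, then $g_n\bar f$ is centred and square integrable under $\eta_n$. Hence $\sqrt N\,\Psi_n(m)\bar f=\sqrt N\,m(g_n\bar f)/m(g_n)$ is tight. Since $\Psi_n(m)(f^2)$ is tight, (4) gives (A2).

Condition (A1) follows for bounded $f$. For general $f$, the conditional mean of $\widehat\xi_n((f-A)^+)/N$ tends in probability to $\widehat\eta_n((f-A)^+)$, which is small for large $A$. Markov's inequality gives (A1).

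The first three mechanisms have conditionally independent $M_n^i$ with variances at most $N_nW_n^i$. The fourth draws $N_n$ independent points from $\Psi_n(m)$. So all four satisfy (4) with $C=1$.

In the Bernoulli and multinomial cases $N_n\le2^nN$. For $\|f\|_\infty\le1$ write

$$\widehat\xi_n(f)-N\widehat\eta_nf=\big[\widehat\xi_n(f)-N_n\Psi_n(m)f\big]+N_n\Psi_n(m)\bar f+(N_n-N)\widehat\eta_nf .$$

Given $\xi_n$, the first term is a sum of $N_n$ independent centred variables bounded by $2$. For the second term we have

$$\eta_n(g_n)\,|\Psi_n(m)\bar f|\le|m(g_n\bar f)|+2|m(g_n)-\eta_n(g_n)|.$$

Hoeffding's inequality gives Gaussian tails on the scale $\sqrt N$ for both terms. The third has such tails by induction on $n$. ∎

#### 2.2.2 A biased mechanism

The following *Metropolis sweep* needs no normalization of the weights. Resampling of this kind was proposed in [19]. Put the particles in uniformly random order $z^1,\dots,z^M$ and set $y^1=z^1$. For $i\ge2$, set $y^i=z^i$ with probability $1\wedge(g_n(z^i)/g_n(y^{i-1}))$, and $y^i=y^{i-1}$ otherwise. The output is $\sum_i\delta_{y^i}$.

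Condition (B1) fails. With two particles of weight ratio $r<1$, the lighter one has $(1+r)/2$ offspring on average instead of $2r/(1+r)$.

**Proposition 2.3** *The Metropolis sweep turns independent samples from $\eta_n$ into $\widehat\eta_n$-accurate and $\widehat\eta_n$-concentrated configurations.*

**Proof:** On such an input, $(y^i)$ is the independence sampler with proposal $\eta_n$ and invariant law $\widehat\eta_n$. As in [16], its kernel $\Pi$ satisfies $\Pi(s,\cdot)\ge\delta\widehat\eta_n$ with $\delta=\eta_n(g_n)/\|g_n\|_\infty$. So $\Pi$ has norm at most $1-\delta$ on centred functions of $L^2(\widehat\eta_n)$.

For the stationary chain, (A2) follows by summing covariances and (A1) follows from the ergodic theorem. Both carry over to the initial law $\eta_n\ll\widehat\eta_n$. If $\|f\|_\infty\le1$, the equation $h-\Pi h=f-\widehat\eta_nf$ has a solution bounded by $2/\delta$. Azuma's inequality for the martingale with increments $h(y^{i+1})-\Pi h(y^i)$ gives concentration. ∎

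## 3 Convergence Theorems

### 3.1 Comparison of sequences of laws

Sequences $P^N$ and $Q^N$ are *mutually contiguous*, written $P\bowtie Q$, if $P^N(A_N)\to0$ is equivalent to $Q^N(A_N)\to0$ for all events $A_N$. This relation is transitive. It preserves tightness and convergence in probability, and hence accuracy.

For kernels $S^N$, the probability $(P^N\otimes S^N)(A_N)$ tends to zero if and only if the conditional probability of $A_N$ tends to zero in $P^N$-probability. Therefore

$$P\bowtie Q\ \Longrightarrow\ P\otimes S\bowtie Q\otimes S. \tag{5}$$

We also need a quantitative relation. Write $P\preceq Q$ if there are $c<\infty$ and $a\in(0,1]$ such that $P^N(A)\le c\,Q^N(A)^a$ for all $N$ and $A$. This relation is transitive and carries exponential tails from $Q$ to $P$. For $0\le\varphi\le1$ it gives

$$P^N(\varphi)\le c\int_0^1Q^N(\varphi>t)^a\,dt\le c\,Q^N(\varphi)^a,$$

so that

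$$P\preceq Q\ \Longrightarrow\ P\otimes S\preceq Q\otimes S. \tag{6}$$

Finally, if $X_N$ has exponential tails under $P^N$ and $a\in(0,1]$, then

$$S^N(\omega,A)\le e^{X_N(\omega)}\widetilde S^N(\omega,A)^a\ \text{ for all }A\ \Longrightarrow\ P\otimes S\preceq P\otimes\widetilde S. \tag{7}$$

Indeed, for $\theta\in(0,1/2]$ we have $S\le S^\theta\le e^{\theta X_N}\widetilde S^{a\theta}$. The Cauchy–Schwarz and Jensen inequalities then give

$$(P^N\otimes S^N)(A)\le P^N(e^{2\theta X_N})^{1/2}\,(P^N\otimes\widetilde S^N)(A)^{a\theta},$$

and the first factor is bounded if $\theta$ is small.

### 3.2 One mutation step

Fix a probability measure $\mu$ and a Markov kernel $K$, and let $\eta=\mu K$. Let $\mathcal H$ be the space of real centred functions in $L^2(\eta)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\eta)$. We consider three conditions.

- **(K1)** The operator $K:\mathcal H\to L^2(\mu)$ is Hilbert–Schmidt and has operator norm less than $1$.
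- **(K2)** There is $\Delta\in(0,\infty)$ with $\chi^2(K(s,\cdot)|K(s',\cdot))\le\Delta$ for all $s,s'$.
- **(K3)** There is $\epsilon\in(0,1]$ with $K(s,\cdot)\ge\epsilon K(s',\cdot)$ for all $s,s'$.

The Hilbert–Schmidt property means that $K(s,dz)=p(s,z)\eta(dz)$ for $\mu$-almost every $s$, with $p\in L^2(\mu\otimes\eta)$. If moreover $p>0$ almost everywhere, then (K1) holds. Indeed, the norm of a compact operator is attained, and $\mu((Kf)^2)=\eta(f^2)$ forces $f$ to be constant $K(s,\cdot)$-almost surely for almost every $s$. By convexity, (K2) gives $\chi^2(K(s,\cdot)|\eta)\le\Delta$ for every $s$. Thus (K3) implies (K2), and (K2) implies (K1).

For a configuration $x$, let $P_x$ be the law of the configuration obtained by moving its points independently with $K$. Let $Q_x$ be the law of an independent sample of size $|x|$ from $\eta$.

Suppose that $|x|=M\ge1$ and that each $K(x^i,\cdot)$ has a density $p_i\in L^2(\eta)$. Put $u_i=p_i-1\in\mathcal H$ and

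$$b_x=\frac1{\sqrt M}\sum_iu_i,\qquad\Sigma_x=\frac1M\sum_iu_i\otimes u_i,\qquad r_x=\frac1M\max_i\|u_i\|^2 .$$

The density of $P_x$ with respect to $Q_x$ is

$$L_x(z)=\frac1{M!}\sum_{\sigma}\prod_{i}p_i(z^{\sigma(i)}),$$

where $\sigma$ runs over all permutations.

Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $\zeta_0,\zeta_1,\dots$ be independent standard complex Gaussian variables, so that $E|\zeta_j|^2=1$. Put $\zeta(v)=\sum_{j\ge1}\langle v,e_j\rangle\zeta_j$. Denote by $\Gamma_M$ the probability measure $t^Me^{-t}dt/M!$ on $(0,\infty)$. The next lemma extends the permanent bound of [12] to the case $b_x\neq0$, by the same method.

**Lemma 3.1** *For Borel sets $I\subset(0,\infty)$ and $\varepsilon>0$ put*

$$J(I)=\frac1{M!}\int_Ie^{-t}\prod_i|\sqrt t+\zeta(u_i)|^2dt,\qquad V=\frac1M\sum_i|\zeta(u_i)|^2+\varepsilon|\zeta(b_x)|^2 .$$

*Then*

$$Q_x(L_x^2)=E\,J((0,\infty)),\qquad J(I)\le e^{1/\varepsilon+V}\,\Gamma_M(I+V). \tag{8}$$

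*If $\theta>0$ and the operator $C=\theta(\Sigma_x+\varepsilon\, b_x\otimes b_x)$ has norm less than $1$, then*

$$Ee^{\theta V}=\det(\mathrm{Id}-C)^{-1}\le\exp\frac{\operatorname{tr}C}{1-\|C\|}. \tag{9}$$

**Proof:** Expanding the square gives $Q_x(L_x^2)=\operatorname{perm}(1+\langle u_i,u_j\rangle)/M!$. By Wick's formula, this permanent equals $E\prod_i|\zeta_0+\zeta(u_i)|^2$. Rotation invariance allows us to replace $\zeta_0$ by $|\zeta_0|$, whose square is a standard exponential variable. This proves the identity in (8).

The inequality of arithmetic and geometric means gives

$$\prod_i|\sqrt t+\zeta(u_i)|^2\le\Big(t+2\sqrt{t/M}\,|\zeta(b_x)|+\frac1M\sum_i|\zeta(u_i)|^2\Big)^M\le\Big(t+\frac t{\varepsilon M}+V\Big)^M .$$

The last expression is at most $e^{1/\varepsilon}(t+V)^M$. Integration gives the inequality in (8).

Diagonalizing $C$ shows that $\theta V$ is a linear combination of independent standard exponential variables, with the eigenvalues of $C$ as coefficients. This gives (9). ∎

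Assume (K1) in the next two statements. Let $\Sigma=K^*K$, and choose for $(e_j)$ a basis of eigenvectors of $\Sigma$. The eigenvalues satisfy $\lambda_j\ge0$, $\sum_j\lambda_j<\infty$ and $\sup_j\lambda_j<1$.

**Lemma 3.2** *Consider a deterministic sequence of configurations $x$ as above, along which $M\to\infty$, $r_x\to0$, $b_x\to b$ in $\mathcal H$, and $\Sigma_x\to\Sigma$ in trace norm. Then $P_x\bowtie Q_x$.*

**Proof:** We show that linear statistics account for the whole second moment of $L_x$. This strategy comes from small subgraph conditioning [13]. A determinant like the one below appears in the approximation of permanents in [15]. Put $b_j=\langle b,e_j\rangle$ and

$$\kappa_d=\prod_{j\le d}(1-\lambda_j^2)^{-1/2}\exp\frac{b_j^2}{1+\lambda_j},\qquad\kappa=\sup_d\kappa_d<\infty .$$

*Step 1: $\limsup Q_x(L_x^2)\le\kappa$.* Let $y_i=\zeta(u_i)/\sqrt M$. Then $\sum_iy_i\to\zeta(b)$ in $L^2$. For a symmetric Hilbert–Schmidt operator $S$,

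$$E\Big|\sum_{j,l}\langle e_j,Se_l\rangle\zeta_j\zeta_l\Big|^2=2\|S\|_{HS}^2 .$$

Taking $S=\Sigma_x-\Sigma$ shows that $\sum_iy_i^2\to\sum_j\lambda_j\zeta_j^2$ in $L^2$. Also $E\sum_i|y_i|^3\le c\sqrt{r_x}\operatorname{tr}\Sigma_x\to0$.

Let $I=\{t>0:|t-M|\le M^{2/3}\}$. Near zero we have $\log|1+y|^2=2\operatorname{Re}y-\operatorname{Re}(y^2)+O(|y|^3)$. Hence, in probability and uniformly for $t\in I$,

$$\prod_i\big|1+\sqrt{M/t}\;y_i\big|^2\longrightarrow Y:=\exp\Big(2\operatorname{Re}\zeta(b)-\sum_j\lambda_j\operatorname{Re}(\zeta_j^2)\Big).$$

Since $\Gamma_M(I)\to1$, we get $J(I)\to Y$ in probability.

Choose $\varepsilon>0$ and $\theta>1$ with $\theta(\|\Sigma\|+\varepsilon\|b\|^2)<1$. By (9), $Ee^{\theta V}$ is eventually bounded, so $V$ is tight. The law $\Gamma_M$ has mean and variance $M+1$, so (8) gives $J(I^c)\to0$ in probability. It also shows that $J((0,\infty))$ is uniformly integrable. Therefore $Q_x(L_x^2)\to EY$.

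Write $\zeta_j=(U_j+\mathrm iU_j')/\sqrt2$ with $U_j,U_j'$ standard real Gaussian. Then $Y$ is the product of the independent factors $\exp(\sqrt2\,b_jU_j-\lambda_j(U_j^2-U_j'^2)/2)$. The product of the first $d$ factors has mean $\kappa_d$, so Fatou's lemma gives $EY\le\kappa$.

By (3), Step 1 already shows that $Q_x(A)\to0$ implies $P_x(A)\to0$.

*Step 2: linear statistics.* For $f\in\mathcal H$ let $Z(f)=z(f)/\sqrt M$. Under $Q_x$ it converges in law to $\mathcal N(0,\|f\|^2)$. If $f$ is bounded, then under $P_x$ it is a sum of independent terms of size $O(M^{-1/2})$, with mean $\langle b_x,f\rangle$ and variance

$$\|f\|^2+M^{-1/2}\langle b_x,f^2\rangle-\langle f,\Sigma_xf\rangle .$$

So it converges in law to $\mathcal N(\langle b,f\rangle,\langle f,(\mathrm{Id}-\Sigma)f\rangle)$. This extends to every $f\in\mathcal H$ by density, because Step 1 and (3) give

$$\limsup P_x(|Z(f-f')|>\delta)\le\sqrt\kappa\,\|f-f'\|/\delta .$$

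By the Cramér–Wold device, $Z^d=(Z(e_1),\dots,Z(e_d))$ converges to the standard Gaussian law $\gamma_d$ under $Q_x$, and to $\bigotimes_{j\le d}\mathcal N(b_j,1-\lambda_j)$ under $P_x$. Let $\ell_d$ be the continuous density of the latter law with respect to $\gamma_d$. Gaussian integration gives $\gamma_d(\ell_d^2)=\kappa_d$ and

$$-\gamma_d(\log\ell_d)=\frac12\sum_{j\le d}\Big[\log(1-\lambda_j)+\frac{\lambda_j+b_j^2}{1-\lambda_j}\Big]\le c_0,$$

with $c_0$ independent of $d$. As $\gamma_d(\log^+\ell_d)\le1$, Markov's inequality yields

$$\gamma_d(\ell_d\le2\delta)\le\frac{c_0+1}{\log(1/(2\delta))},\qquad0<\delta<\tfrac12 . \tag{10}$$

*Step 3: the density is rarely small.* Let $G=\ell_d\wedge h$ with $h>1$. Since $Q_x(L_xG(Z^d))=P_x(G(Z^d))$, Steps 1 and 2 give

$$\limsup Q_x\big((L_x-G(Z^d))^2\big)\le\kappa-2\gamma_d(\ell_dG)+\gamma_d(G^2)=\kappa-\kappa_d+\gamma_d((\ell_d-G)^2).$$

If $L_x\le\delta$, then $G(Z^d)\le2\delta$ or $|L_x-G(Z^d)|\ge\delta$. Letting $h\to\infty$ and then $d\to\infty$, we find that $\limsup Q_x(L_x\le\delta)$ is at most the right side of (10). Finally,

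$$Q_x(A)\le P_x(A)/\delta+Q_x(L_x\le\delta). \tag{11}$$

As $\delta$ is arbitrary, $P_x(A)\to0$ implies $Q_x(A)\to0$. ∎

The next proposition passes to random configurations. It assumes nothing about the dependence between their points.

**Proposition 3.3** *Assume (K1). Let $x_N$ be $\mu$-accurate configurations defined on probability spaces $(\Omega_N,\mathbb P^N)$. Then $\mathbb P^N\otimes P_{x_N}\bowtie\mathbb P^N\otimes Q_{x_N}$.*

**Proof:** Choose $w_j\ge1$ with $w_j\to\infty$ and $\sum_jw_j\lambda_j<\infty$. If $\mathcal H$ has finite dimension, take $w_j=1$. Put $\|v\|_w^2=\sum_jw_j\langle v,e_j\rangle^2$. The sets $\{\|v\|_w\le A\}$ are compact in $\mathcal H$.

With $u_s=p(s,\cdot)-1$ we have

$$\int u_s\,\mu(ds)=0,\qquad\int u_s\otimes u_s\,\mu(ds)=\Sigma,\qquad\int\|u_s\|_w^2\,\mu(ds)=\sum_jw_j\lambda_j .$$

Let $E_0$ be a Borel set of full $\mu$-measure on which $K(s,\cdot)=p(s,\cdot)\eta$ and $\|u_s\|_w<\infty$. Set $u_s=0$ outside $E_0$. Applying (A1) to $\infty\cdot1_{E\setminus E_0}$ shows that $x_N$ is carried by $E_0$ with probability tending to one. Also $M=|x_N|$ satisfies $M/N\to1$ in probability. We check three further facts.

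*(i) $r_{x_N}\to0$ in probability.* For every $A$,

$$r_{x_N}\le\frac AM+\frac1M\,x_N\big(\|u\|^21_{\{\|u\|^2>A\}}\big).$$

Apply (A1) and let $A\to\infty$.

*(ii) $\Sigma_{x_N}\to\Sigma$ in trace norm, in probability.* Let $\pi_d$ be the projection on the span of $e_1,\dots,e_d$. The finitely many entries of $\pi_d\Sigma_{x_N}\pi_d$ converge by (A1). The trace norm of $u_s\otimes u_s-\pi_du_s\otimes\pi_du_s$ is at most $h_d(s)=2\|u_s\|\,\|u_s-\pi_du_s\|$. By (A1), $m(x_N)h_d\to\mu h_d$. By dominated convergence, $\mu h_d\to0$ as $d\to\infty$.

*(iii) $\|b_{x_N}\|_w$ is tight.* Take independent standard real Gaussian variables $U=(U_j)$, independent of everything else. Define the random test function

$$f_U(s)=\sum_jU_j\sqrt{w_j}\,\langle u_s,e_j\rangle,$$

with value $0$ where the series diverges. For each $s$ the series converges almost surely. It also converges in $L^2$ of the product of $\mu$ and the law of $U$. So, for almost every $U$, the function $f_U$ is centred and square integrable under $\mu$.

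Let $A_N\to\infty$. By (A2) and dominated convergence in $U$, the joint probability that $|x_N(f_U)|>A_N\sqrt N$ tends to zero. Given $x_N$, however, $x_N(f_U)$ is centred Gaussian with variance $M\|b_{x_N}\|_w^2$. That joint probability is therefore at least

$$\Pr(|U_1|>1)\;\mathbb P^N\big(\sqrt{M/N}\,\|b_{x_N}\|_w>A_N\big),$$

which proves (iii).

Now let $F_N$ be events in the product space, with sections $F_N(\omega)$. Suppose that $Q_{x_N}(F_N(\omega))\to0$ in probability, while along a subsequence $P_{x_N}(F_N(\omega))>\delta$ with probability greater than $\delta>0$.

There are $A<\infty$ and $\delta_N\to0$ such that, for large $N$, the following hold together with probability greater than $1-\delta$:

- $x_N$ is carried by $E_0$, $M\ge N/2$ and $\|b_{x_N}\|_w\le A$;
- $r_{x_N}$, the trace norm of $\Sigma_{x_N}-\Sigma$, and $Q_{x_N}(F_N(\omega))$ are at most $\delta_N$.

For each large $N$ in the subsequence, pick an $\omega$ with these properties and with $P_{x_N}(F_N(\omega))>\delta$. By compactness, $b_{x_N(\omega)}$ converges along a further subsequence. This contradicts Lemma 3.2. The same argument applies with $P$ and $Q$ exchanged. ∎

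We now give the quantitative version. For the empty configuration we set $b_x=0$; in that case $P_x=Q_x$.

**Lemma 3.4** *Assume (K2).*

*(i) There is $c=c(\Delta)$ such that $P_x(A)\le e^{c(1+\|b_x\|^2)}Q_x(A)^{1/4}$ for all $x$ and $A$.*

*(ii) Under (K3), there is $c=c(\epsilon)$ such that $Q_x(A)\le e^{c(1+\|b_x\|^2)}P_x(A)^{\epsilon/8}$ for all $x$ and $A$.*

*(iii) If $x_N$ is $\mu$-concentrated, then $\|b_{x_N}\|^2$ has exponential tails.*

**Proof:** (i) Let $\bar\eta=m(x)K$, and let $\bar Q$ be the law of an independent sample of size $M$ from $\bar\eta$. Then $R(P_x|\bar Q)$ is bounded in terms of $\Delta$. This is contained in [12, Theorem 1.2], and we include a short derivation.

Apply Lemma 3.1 with $m(x)$ and $\bar\eta$ in place of $\mu$ and $\eta$, and mark the corresponding objects with a bar. Then $\bar b=0$, and $\operatorname{tr}\bar\Sigma\le\Delta$ by convexity. The nonzero eigenvalues of $\bar\Sigma$ are eigenvalues of the stochastic matrix $(\bar\eta(\bar p_i\bar p_j)/M)_{i,j}$ acting on vectors of sum zero. Row $i$ of this matrix is the image of $K(x^i,\cdot)$ under the Markov kernel $z\mapsto(\bar p_j(z)/M)_j$.

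By (3), $K(s,F^c)+K(s',F)\ge1/(4+4\Delta)$ for every set $F$. So any two rows are at total variation distance at most $1-1/(4+4\Delta)$. Dobrushin's contraction estimate bounds $\|\bar\Sigma\|$ by the same number. Now (8) and (9), with $\varepsilon=\theta=1$, bound $R(P_x|\bar Q)$.

Moreover $R(\bar Q|Q_x)=M\log(1+\|b_x\|^2/M)\le\|b_x\|^2$. Two applications of (3) prove (i).

(ii) We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [17]. Let $\mathcal T$ be a tensor power of the operator $f\mapsto(1-\delta)f+\delta\eta(f)$ on a finite probability space. If $q<r<1$ and $1-\delta\le(1-r)/(1-q)$, then $\|\mathcal TF\|_q\ge\|F\|_r$ for every positive $F$. Taking $r=-q=\delta/2$ gives

$$\eta^{\otimes M}\big((\mathcal TF)^{-r}\big)\;\eta^{\otimes M}(F^r)\le1. \tag{12}$$

This extends to any probability density $F$ on $(E^M,\eta^{\otimes M})$. Add a small constant to $F$, condition on products of finite partitions that increase to the Borel $\sigma$-field, and use martingale convergence and Fatou's lemma. These conditional expectations commute with $\mathcal T$.

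Under (K3) we have $\epsilon\le p\le1/\epsilon$. Put $\delta=\epsilon/2$ and write $p=\delta+(1-\delta)p'$. Then $\epsilon/2\le p'\le2/\epsilon$, so the kernel $K'=p'\eta$ satisfies (K2). Also $\mu K'=\eta$, $\|b'_x\|\le2\|b_x\|$ and $L_x=\mathcal TL_x'$.

The event $\{L_x'\ge1/2\}$ has $P'_x$-probability at least $1/2$. Part (i), applied to $K'$, bounds its $Q_x$-probability from below, and so $Q_x((L_x')^r)\ge e^{-c(1+\|b_x\|^2)}$. By (12), $Q_x(L_x^{-r})\le e^{c(1+\|b_x\|^2)}$. As in (11), for every $t>0$,

$$Q_x(A)\le P_x(A)/t+t^re^{c(1+\|b_x\|^2)} .$$

Take $t=P_x(A)^{1/2}$, or let $t\to0$ if $P_x(A)=0$. Since $r/2=\epsilon/8$, this proves (ii).

(iii) We use the Gaussian argument behind the little Grothendieck inequality [18]. With $U$ as above, put $U(v)=\sum_jU_j\langle v,e_j\rangle$ and

$$\phi_U(s)=\Delta^{-1/2}\|u_s\|\operatorname{sign}U(u_s),$$

with value $0$ where the series diverges. Then $\|\phi_U\|_\infty\le1$ and $E_U[\phi_U(s)U(v)]=\sqrt{2/(\pi\Delta)}\,\langle u_s,v\rangle$. Integrate this identity against $\sqrt M(m(x)-\mu)$ and take $v=b_x$. The Cauchy–Schwarz inequality gives

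$$\|b_x\|^2\le\frac{\pi\Delta}2\,E_U\Big[M\big(m(x)\phi_U-\mu\phi_U\big)^2\Big]. \tag{13}$$

Let $x=x_N$, $\|\phi\|_\infty\le1$ and $h=(\phi-\mu\phi)/2$, and recall the notation (2). If $M\ge N/2$, then $M(m(x)\phi-\mu\phi)^2\le8X_h$. If $1\le M<N/2$, the same quantity is at most $4M\le8X_1$. So it has an exponential moment bounded uniformly in $\phi$ and $N$. Jensen's inequality in (13) proves (iii). ∎

### 3.3 Convergence results

We say that (K1), (K2) or (K3) holds *at time $n$* if it holds for $\mu=\widehat\eta_n$ and $K=K_{n+1}$. These conditions concern only the exact flow (1). They say nothing about the map $\mu\mapsto K_{n,\mu}$ or about the algorithm.

**Theorem 3.5** *Fix $T\ge0$ and assume (K1) at the times $n<T$. For any BIPS of Section 2.1 the following are equivalent.*

*(a) Under $P^N$, $\widehat\xi_n$ is $\widehat\eta_n$-accurate for $n\le T$, and $D_n$ is tight for $n<T$.*

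*(b) The same statements hold under $Q^N$.*

*In that case the laws of $\widehat\omega_T$ under $P^N$ and $Q^N$ are mutually contiguous, and $\xi_n$ is $\eta_n$-accurate under $P^N$ for $n\le T$.*

**Proof:** Assume either (a) or (b). We show by induction that the two laws of $\omega_n$ are mutually contiguous for $n\le T$. For $n=0$ they are equal.

Suppose the claim holds at time $n$. Let $\widehat P$ and $\widehat Q$ denote the two sequences of laws of $\widehat\omega_n$. Both systems use the same branching kernel, so $\widehat P\bowtie\widehat Q$ by (5). Accuracy of $\widehat\xi_n$ and, for $n<T$, tightness of $D_n$ hold in one system by assumption. Hence they hold in both.

Let $n<T$, and let $S$ be the conditional law of $\xi_{n+1}$ given $\widehat\omega_n$ under $P^N$. Apply (3) to the product measures and then forget the labels. With $x=\widehat\xi_n$ we get, on $\{D_n<\infty\}$,

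$$S(A)\le e^{D_n/2}P_x(A)^{1/2},\qquad P_x(A)\le e^{D_n/2}S(A)^{1/2}. \tag{14}$$

Consequently

$$\widehat P\otimes S\ \bowtie\ \widehat P\otimes P_x\ \bowtie\ \widehat P\otimes Q_x\ \bowtie\ \widehat Q\otimes Q_x . \tag{15}$$

The first relation follows from (14) and the tightness of $D_n$. The second is Proposition 3.3, and the third is (5). The two ends of (15) are the two laws of $\omega_{n+1}$. This completes the induction, and proves both the equivalence and the contiguity.

Under $Q^N$, the configuration $\xi_n$ is an independent sample given its size, and $(N_n-N)/\sqrt N$ is tight. So it is $\eta_n$-accurate under $Q^N$, and hence under $P^N$. ∎

**Corollary 3.6** *Assume (K1) at the times $n<T$.*

*(i) Let $K^N_{n+1}=K_{n+1}$, and let the mechanisms $B_n(\xi_n,\cdot)$ preserve the number of particles. Then $\widehat\xi_n$ is $\widehat\eta_n$-accurate under $P^N$ for all $n\le T$ if and only if each of $B_0,\dots,B_T$ passes the test of Section 2.2.*

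*(ii) Suppose that (b) holds, and let $\Phi_N$ be any real measurable functions of $\widehat\omega_T$. Then $\Phi_N$ is tight, or tends to zero in probability, under $P^N$ if and only if it does so under $Q^N$.*

**Proof:** Combine Theorem 3.5 with Proposition 2.1 for (i). Part (ii) follows from contiguity. ∎

By (ii), every symmetric statistic of $\xi_n$ has the same order in probability as it has for an exact sample of size $N_n$ in the reference system. This applies to upper and lower bounds alike, for instance for Wasserstein distances, nearest neighbour distances and extremes.

**Theorem 3.7** *Fix $T\ge0$. For a BIPS of Section 2.1 consider the following statements.*

*(a′) Under $P^N$, $\widehat\xi_n$ is $\widehat\eta_n$-concentrated for $n\le T$, and $D_n$ has exponential tails, uniformly in $N$, for $n<T$.*

*(b′) The same statements hold under $Q^N$.*

*If (K2) holds at the times $n<T$, then (b′) implies (a′), and it also implies that $\xi_n$ is $\eta_n$-concentrated under $P^N$ for $n\le T$. If (K3) holds at these times, then (a′) and (b′) are equivalent.*

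**Proof:** Assume (K2) and (b′). We prove by induction that $P\preceq Q$ for the laws of $\omega_n$. If this holds at time $n$, then $\widehat P\preceq\widehat Q$ by (6). So the tail bounds at time $n$ hold under $P^N$.

If $n<T$, then $\|b_{\widehat\xi_n}\|^2$ has exponential tails under $P^N$ by Lemma 3.4(iii). The chain (15) now holds with $\preceq$ in place of $\bowtie$. Its first link follows from (7) and (14), its second from (7) and Lemma 3.4(i), and its third from (6). This proves (a′).

It remains to check that $\xi_n$ is concentrated under $Q^N$. Let $\|f\|_\infty\le1$ and $\bar f=f-\eta_nf$, so that

$$\xi_n(f)-N\eta_nf=\xi_n(\bar f)+(N_n-N)\eta_nf .$$

By (b′), $Q^N(|N_n-N|>t\sqrt N)\le ce^{-\alpha t^2}$. For $t\le4\sqrt N$, Hoeffding's inequality on $\{N_n\le2N\}$ gives

$$Q^N(|\xi_n(\bar f)|>t\sqrt N)\le2e^{-t^2/4}+ce^{-\alpha t^2/16}.$$

For $t>4\sqrt N$, the same event forces $N_n>t\sqrt N/2$, and hence $N_n-N>t\sqrt N/4$. Concentration follows.

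Finally assume (K3) and (a′). We prove by induction that $Q\preceq P$ for the laws of $\omega_n$, reading (15) from right to left. The link $\widehat Q\otimes Q_x\preceq\widehat P\otimes Q_x$ follows from (6). The other two follow from (7), Lemma 3.4(ii) and (iii), and (14). By (6), $\widehat Q\preceq\widehat P$ at every time $n\le T$, which gives (b′). ∎

**Corollary 3.8** *Assume (b′), and (K2) at the times $n<T$. For every $q\ge1$ there is $c<\infty$ such that, for all $N$, all $n\le T$ and all bounded measurable $f$, the BIPS satisfies*

$$E\big[|\eta_n^Nf-\eta_nf|^q\big]^{1/q}+E\big[|\widehat\eta_n^Nf-\widehat\eta_nf|^q\big]^{1/q}\le\frac{c\,\|f\|_\infty}{\sqrt N}.$$

*For any realization of the systems on one probability space, $\eta^N_n\to\eta_n$ and $\widehat\eta_n^N\to\widehat\eta_n$ weakly, almost surely.*

**Proof:** Integrate the tail bounds. Then use the case $q=4$ and the Borel–Cantelli lemma on a countable convergence determining class. ∎

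We now show that (K1) cannot be weakened. The separating statistic below is an inner product of empirical fluctuations, like those used for broken samples in [14].

**Theorem 3.9** *Suppose that (K1) holds at the times before $n$ and fails at time $n$. Take $K_k^N=K_k$ for all $k$, and use multinomial branching up to time $n$. Then there are events $F_N$, determined by $(\widehat\xi_n,\xi_{n+1})$, such that*

$$P^N(F_N)\to1,\qquad Q^N(F_N)\to0 .$$

*Consequently there is a branching kernel at time $n+1$, depending on $(\widehat\xi_n,\xi_{n+1})$, for which (b) holds with $T=n+1$ and (a) fails.*

**Proof:** Write $\mu=\widehat\eta_n$, $K=K_{n+1}$ and $\eta=\eta_{n+1}$. By Propositions 2.1 and 2.2 and Theorem 3.5, the two laws of $\widehat\omega_n$ are mutually contiguous, and $\widehat\xi_n$ is $\mu$-accurate under both. All the configurations involved have size $N$.

*Case 1: $K$ is Hilbert–Schmidt with operator norm $1$.* Some unit vector $f\in\mathcal H$ satisfies $\mu((Kf)^2)=\mu K(f^2)$. Hence $f(z)=Kf(s)$ for $\mu(ds)K(s,dz)$-almost every $(s,z)$. By (A1), $\widehat\xi_n$ avoids any given $\mu$-null set with probability tending to one. So the event

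$$F_N=\{\xi_{n+1}(f)=\widehat\xi_n(Kf)\}$$

has $P^N$-probability tending to one. Under $Q^N$ its two sides are independent, and $\xi_{n+1}(f)/\sqrt N$ has a continuous limit law. Thus $Q^N(F_N)\to0$.

*Case 2: $K$ is not Hilbert–Schmidt.* Choose an orthonormal basis $(f_j)$ of $\mathcal H$ consisting of bounded functions. The matrices $C_d=(\mu(Kf_j\,Kf_l))_{j,l\le d}$ satisfy $\operatorname{tr}C_d\to\infty$. Put

$$\beta^d=\big(N^{-1/2}\widehat\xi_n(Kf_j)\big)_{j\le d}.$$

Given $\xi_n$, this is a normalized sum of $N$ independent and identically distributed bounded vectors. Their covariance tends to $C_d$ in $Q^N$-probability.

For a standard Gaussian vector $U$ in $\mathbb R^d$ we have $e^{-|\beta|^2/2}=E_Ue^{\mathrm iU\cdot\beta}$. Condition on $\xi_n$ and bound the conditional characteristic function by its modulus. The central limit theorem then gives

$$\limsup_NQ^N\big(e^{-|\beta^d|^2/2}\big)\le E_Ue^{-U\cdot C_dU/2}=\det(\mathrm{Id}+C_d)^{-1/2}\le(1+\operatorname{tr}C_d)^{-1/2}.$$

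For fixed $d$, the matrix $G_d=(m(\widehat\xi_n)K(f_jf_l))_{j,l\le d}$ tends to the identity in probability. We can therefore let $d=d_N$ tend to infinity so slowly that $|\beta^d|\to\infty$ in probability and $\|G_d\|\le2$ with probability tending to one. These statements hold under $Q^N$, and by contiguity under $P^N$.

On $\{\beta^d\ne0\}$ put $f=\sum_{j\le d}\beta^d_jf_j/|\beta^d|$ and $Z=\xi_{n+1}(f)/\sqrt N$. Given $\widehat\omega_n$, the variable $Z$ has mean $0$ and variance $1$ under $Q^N$. Under $P^N$ it has mean $|\beta^d|$ and variance at most $\|G_d\|$. By Chebyshev's inequality, $F_N=\{\beta^d\neq0,\ Z>|\beta^d|/2\}$ has the required properties.

For the last assertion, let the mechanism at time $n+1$ produce no offspring on $F_N$ and be multinomial otherwise. ∎

## 4 Application to Nonlinear Filtering

Let the signal $X_n$ be observed through $Y_n=h_n(X_n)+V_n$. The noises $V_n$ are independent, each is independent of the past and of the present state, and they have bounded positive densities $\varphi_n$. As in [6, Section 4], the signal transition may depend on the last observation and on the filter. For a fixed observation record $y$, the conditional laws satisfy (1) with $g_n(s)=\varphi_n(y_n-h_n(s))$. We check the hypotheses of Section 3 in three situations.

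**Example 1 (linear Gaussian signal).** Let $X_{n+1}=AX_n+\varepsilon_{n+1}$ in $\mathbb R^d$, with $X_0$ Gaussian, nondegenerate Gaussian noise, and an arbitrary matrix $A$.

Suppose first that the observations are linear and Gaussian. Then $\widehat\eta_n(ds)K_{n+1}(s,dz)$ is Gaussian, with canonical correlations $\rho_i<1$. We have $p>0$, and Mehler's formula gives

$$\|p\|^2_{L^2(\widehat\eta_n\otimes\eta_{n+1})}=\prod_i(1-\rho_i^2)^{-1}.$$

So (K1) holds.

Suppose instead that the $h_n$ are bounded and the $\varphi_n$ are continuous, as in [6]. Then each $g_n$ is bounded away from zero. The measures $\widehat\eta_n$ and $\eta_{n+1}$ therefore lie between constant multiples of the Gaussian laws of $X_n$ and $X_{n+1}$. This changes the $L^2$ norm of $p$ by a bounded factor, and (K1) holds again.

In both cases Theorem 3.5 applies to every mechanism of Section 2.2. In particular, the filter built on the biased Metropolis sweep converges at rate $N^{-1/2}$ in probability for all square integrable test functions.

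**Example 2 (feedback through an arbitrary estimator).** Let

$$K_{n+1,\mu}(s,\cdot)=\mathcal N\big(a_n(s,\theta(\mu)),I\big),$$

where $\theta$ is any functional with values in $\mathbb R^k$. Assume that $a_n$ is bounded and measurable, and Lipschitz in its second argument uniformly in $s$. Since $\chi^2(\mathcal N(a,I)|\mathcal N(a',I))=e^{|a-a'|^2}-1$, condition (K2) holds.

Let the algorithm replace $\theta(\widehat\eta_n)$ by any statistic $\theta_n^N$ of $\widehat\omega_n$. Then

$$D_n\le c\,|\widehat\xi_n|\,\big(|\theta_n^N-\theta(\widehat\eta_n)|\wedge1\big)^2. \tag{16}$$

If the branching passes the test, Theorem 3.5 applies as soon as $\sqrt N(\theta_n^N-\theta(\widehat\eta_n))$ is tight in the reference system. In particular, one may compute from $\xi_n$ any estimator that is $\sqrt N$-consistent for independent samples from $\eta_n$. It need not be a smooth or even continuous function of the empirical measure. Estimators of integrated squared densities [3], which depend on close pairs of points, are of this kind under their usual smoothness assumptions on the density.

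**Example 3 (feedback through the median).** In Example 2 take $E=\mathbb R$, let $\theta(\mu)$ be the smallest median of $\mu$, and let $\theta_n^N=\theta(m(\widehat\xi_n))$. This is exactly the algorithm of [6], but $\mu\mapsto K_{n+1,\mu}$ is in general discontinuous. Assume that $\widehat\eta_n$ has a density bounded away from zero near its median $\theta_n$. Use Bernoulli branching, multinomial branching or the Metropolis sweep throughout.

If $\theta_n^N>\theta_n+t$, the function $f=1_{(-\infty,\theta_n+t]}-\frac12$ satisfies $\widehat\eta_n^Nf\le0$. On the other hand, there are $c_1,t_0>0$ such that $\widehat\eta_nf\ge c_1t$ for $t\le t_0$. The opposite deviation is treated in the same way. Propositions 2.2 and 2.3 therefore give

$$Q^N(|\theta_n^N-\theta_n|>t)\le ce^{-\alpha Nt^2},\qquad0<t\le t_0 .$$

Since $|\widehat\xi_n|\le2^{n+1}N$, (16) shows that $D_n$ has exponential tails under $Q^N$. Thus (b′) holds, and Corollary 3.8 gives the rate $N^{-1/2}$ in every $L^q$, together with almost sure convergence.
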